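# Leaders, Links and the Worst-Case $\mathcal H_\infty$ Performance of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many leaders, and how many leader links, guarantee a given $\mathcal H_\infty$ norm for first-order consensus on every unweighted directed graph of $n$ followers. When the leader gains are unrestricted non-negative reals, the least sum of squared gains that achieves norm $\gamma$ is $n/\gamma^2$, whatever the graph. When the real gains have a prescribed maximum and sum, we determine the worst case exactly: it is attained by one of $n$ explicit hierarchies. For links of unit weight, norm at most one can always be reached with $2n-1$ links, and some graphs need $2n-2$. If links are unlimited, the number of leaders needed in the worst case is $(n/3)^{1/3}+O(1)$. With $k$ links, where $n\ll k\ll n^{4/3}$, it is asymptotic to $n/(2\sqrt k)$. We also treat acyclic networks with few links and apply that result to vehicle platoons.

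## 1. Introduction

The amplification of disturbances in a network of agents depends on its graph, and much work has gone into reading system norms from that graph. For leader-following consensus, the $\mathcal H_2$ norm has been related to centrality measures [1], and the $\mathcal H_\infty$ norm to the spectrum of the grounded Laplacian [2]. On an undirected graph the best use of the leaders is simple. With $n$ followers and total leader gain $k$, the $\mathcal H_\infty$ norm is at least $n/k$ [2], and equal shares attain this value.

On a directed graph, a few followers may pass their disturbances to all the others, and equal shares can be a poor choice. Pirani, Sandberg and Johansson [3] gave necessary conditions and a sufficient condition, in terms of degrees, for a directed network to be *non-expansive*, i.e., to have norm at most one. These conditions can be far apart. On the transitive tournament, the necessary ones are met by one leader and $n$ links, while the sufficient one asks for about $n/2$ leaders and $n^2/8$ links.

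For a given graph, the best real gains can be computed by convex or geometric programming, as shown by Dhingra, Colombino and Jovanović [4] and by Ogura, Kishida and Lam [5]. A related eigenvalue problem with fixed trace was studied in [6]. We are not aware of a result on how large the optimal norm can be over all graphs, and this is the question we answer. Our contributions are:

1. We show that the necessary condition $\sum_i\Gamma_i^2\ge n/\gamma^2$ on the leader gains, which follows from [3], is attained by real gains on every directed graph. As a consequence, balanced graphs, including all undirected ones, are exactly the worst graphs when only the total gain is limited.
2. For real gains, with both the number of leaders and the total gain limited, we find the exact worst case and evaluate it asymptotically.
3. For unit links, we determine the worst-case number of links needed for non-expansiveness to within one, and the number of leaders to within an additive constant. We also give the trade-off between them, and a one-pass design for acyclic networks.

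Sections 2 and 3 fix the notation and the problem. Section 4 treats an unrestricted number of leaders, and Section 5 contains the main extremal theorem. Section 6 deals with unit links, Section 7 with platoons, and Section 8 is a summary.

## 2. Notations and Definitions

Let $\mathcal G$ be a directed graph without loops on the followers $1,\dots,n$. We put $A_{ij}=1$ if there is an edge from $j$ to $i$, and then say that $i$ *listens to* $j$. Otherwise $A_{ij}=0$. The in-degree and out-degree are $\Delta_i=\sum_jA_{ij}$ and $\delta_i=\sum_jA_{ji}$, and the Laplacian is $\mathcal L=\operatorname{diag}(\Delta)-A$. The graph is *balanced* if $\Delta_i=\delta_i$ for all $i$. A *source* is a follower with $\Delta_i=0$.

In contrast to [3], $n$ and the degrees count followers only, and opposite edges are allowed. Our extremal graphs have no opposite edges, so the worst-case results hold under either convention.

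We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_1$ for the smallest singular value, and $x_+$ for the entrywise positive part. Inequalities between vectors or matrices are entrywise. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants, and $a\sim b$ means that $a/b\to1$.

## 3. Problem Statement

Follower $i$ is linked to $\Gamma_i$ leaders, whose states are constant. The deviation $\xi$ of the followers from equilibrium under a disturbance $w$ satisfies

$$\dot\xi=-\mathcal L_\Gamma\,\xi+w,\qquad \mathcal L_\Gamma=\mathcal L+\operatorname{diag}(\Gamma).\tag{1}$$

We denote the $\mathcal H_\infty$ norm from $w$ to $\xi$ by $h(\mathcal G,\Gamma)$, with $h=\infty$ if $\mathcal L_\Gamma$ is singular. Integer values of $\Gamma_i$ describe *unit links*, as in [3]. Real values $\Gamma_i\ge0$ describe weighted leader links and are called *gains*.

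With $s$ leaders and total gain $0<k\le ns$, the available allocations form the polytope

$$\mathcal P=\Big\{\Gamma\in\mathbb R^n:\ 0\le\Gamma_i\le s,\ \sum_i\Gamma_i=k\Big\}.$$

We write $g=k/n$ for the average gain. The performance that these resources guarantee on every graph is

$$W(n,s,k)=\max_{\mathcal G}\ \min_{\Gamma\in\mathcal P}\ h(\mathcal G,\Gamma).$$

For integers $s$ and $k$, we define $W_{\mathbb Z}$ in the same way using only the integer points of $\mathcal P$.

We use the following known facts about positive systems, which hold for arbitrary non-negative edge weights. See [3], [7] and, for (b) and (c), Proposition 5, Remark 4 and Theorem 8 of [4].

**Lemma 1.**

(a) *$\mathcal L_\Gamma$ is nonsingular if and only if every follower is reachable from a leader. In that case (1) is stable, $h=\|\mathcal L_\Gamma^{-1}\|=1/\sigma_1(\mathcal L_\Gamma)$, and $\mathcal L_\Gamma^{-1}\ge0$. The $(i,j)$ entry of $\mathcal L_\Gamma^{-1}$ is positive when $i$ is reachable from $j$.*

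(b) *The function $h$ is convex and non-increasing in $\Gamma$.*

(c) *Suppose that $\mathcal L_\Gamma$ is nonsingular and some follower reaches all the others. Then $\sigma=\sigma_1(\mathcal L_\Gamma)$ is simple, and there are positive unit vectors $v,u$ with $\mathcal L_\Gamma v=\sigma u$ and $\mathcal L_\Gamma^Tu=\sigma v$. Moreover, $\partial h/\partial\Gamma_i=-h^2u_iv_i$.*

By (b), allowing a total gain of at most $k$ does not change $W$ or $W_{\mathbb Z}$.

## 4. Bounds for an Unrestricted Number of Leaders

Since $\mathcal L_\Gamma\mathbf 1=\Gamma$, every network satisfies

$$h(\mathcal G,\Gamma)\ge \sqrt n/\|\Gamma\|.\tag{2}$$

This is upper bound (i) on $\sigma_1$ in [3, Theorem 3]. To show that it can always be attained, we need a bound in the other direction.

**Lemma 2.** *For every vector $m\ge0$,*

$$\sigma_1(\mathcal L_\Gamma)^2\ \ge\ \min_i\big\{(\mathcal L^Tm)_i+2\Gamma_im_i-m_i^2\big\}.$$

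**Proof.** For $f\in\mathbb R^n$, we have $(\mathcal L_\Gamma f)_i^2\ge 2m_if_i(\mathcal L_\Gamma f)_i-m_i^2f_i^2$. Since $2f_i(f_i-f_j)\ge f_i^2-f_j^2$, we also have

$$2f_i(\mathcal L_\Gamma f)_i\ge2\Gamma_if_i^2+\sum_jA_{ij}(f_i^2-f_j^2).$$

Combining these and summing over $i$ gives

$$\|\mathcal L_\Gamma f\|^2\ge\sum_i\big[(\mathcal L^Tm)_i+2\Gamma_im_i-m_i^2\big]f_i^2.\qquad\square$$

The lemma amounts to using the diagonal storage function $\sum_i m_i\xi_i^2$, in the spirit of [7]. Constant $m$ gives the Gershgorin-type bound of [3]. The next theorem uses $m=\Gamma$.

**Theorem 1.** *For every directed graph $\mathcal G$ and every $\gamma>0$, the equations*

$$\Gamma_i^2+\Delta_i\Gamma_i=\gamma^{-2}+\sum_jA_{ji}\Gamma_j,\qquad i=1,\dots,n,\tag{3}$$

*have exactly one positive real solution $\Gamma^*$. It satisfies $h(\mathcal G,\Gamma^*)=\gamma$ and $\|\Gamma^*\|^2=n/\gamma^2$. Every other $\Gamma\ge0$ with $h\le\gamma$ has $\|\Gamma\|^2>n/\gamma^2$.*

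**Proof.** Start from $\Gamma^{(0)}=0$, and let $\Gamma_i^{(t+1)}$ be the positive root of

$$z^2+\Delta_iz=\gamma^{-2}+\sum_jA_{ji}\Gamma_j^{(t)}.$$

The update preserves order, so the sequence is non-decreasing. Summing over $i$ gives

$$\|\Gamma^{(t+1)}\|^2=n\gamma^{-2}-\sum_i\Delta_i\big(\Gamma_i^{(t+1)}-\Gamma_i^{(t)}\big)\le n\gamma^{-2}.$$

Hence the sequence converges to a positive solution of (3).

For any positive solution, summing (3) gives $\|\Gamma\|^2=n/\gamma^2$, so $h\ge\gamma$ by (2). Lemma 2 with $m=\Gamma$ gives $h\le\gamma$.

Finally, suppose that two different vectors of norm $\sqrt n/\gamma$ both had $h\le\gamma$. Their midpoint would have smaller norm and, by convexity, $h\le\gamma$. This contradicts (2), and the remaining claims follow. $\square$

In this iteration, each follower needs only the current gains of those who listen to it.

**Corollary 1.** *For every directed graph and every $k>0$, the minimum of $h$ over real $\Gamma\ge0$ with $\sum_i\Gamma_i=k$ is at most $n/k$. Equality holds if and only if the graph is balanced.*

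**Proof.** Take $\gamma=n/k$ in Theorem 1. Then $\sum_i\Gamma_i^*\le\sqrt n\,\|\Gamma^*\|=k$, which proves the bound. Equality here requires $\Gamma^*=g\mathbf 1$, and (3) then says that the graph is balanced. If the graph is not balanced, we can therefore add some $\eta>0$ to every gain. Lemma 2 with $m=\Gamma^*$ then gives $h<n/k$.

For a balanced graph we use a logarithmic argument of Friedland–Karlin type [8]. Let $\Gamma$ have sum $k$ and finite $h$, and put $z=\mathcal L_\Gamma^{-1}\mathbf 1>0$. Then

$$\sum_i\frac1{z_i}=k+\sum_{i,j}A_{ij}\Big(1-\frac{z_j}{z_i}\Big)\le k+\sum_{i,j}A_{ij}\log\frac{z_i}{z_j}=k.$$

The quadratic mean of the $z_i$ is at least their harmonic mean, so $h\ge\|z\|/\sqrt n\ge n/k$. $\square$

Thus, when the same total gain is allocated optimally, every unbalanced directed graph performs strictly better than its undirected counterpart.

**Example 1.** Let $n=2$ and $\gamma=1$, and let follower 2 listen to follower 1. Then $\Gamma^*\approx(1.272,\,0.618)$. The squares add up to $2$ and the gains to about $1.89$. The undirected edge needs total gain $2$.

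## 5. The Worst Network for Given Resources

The gains $\Gamma^*$ can be large at influential followers. When the number of leaders is limited, balanced graphs are therefore no longer always the worst.

### 5.1 Hierarchies

**Definition 1 (Hierarchy).** For $0\le d\le n-1$, let $\mathcal T_d$ be the graph in which $i$ listens to $j$ exactly when $j<i$ and $j\le d$. Followers $1,\dots,d$ form the *head* and the others form the *tail*. Thus $\mathcal T_0$ has no edges, $\mathcal T_1$ is a star, and $\mathcal T_{n-1}$ is the transitive tournament.

If $ds\le k$, let $\Gamma^d\in\mathcal P$ equal $s$ on the head and $g_d=(k-ds)/(n-d)$ on the tail. Let $M_d$ be the resulting grounded Laplacian. We call such a $d$ *admissible* if $d=0$, or if the vector $v$ of Lemma 1(c) for $M_d$ satisfies $v_d>v_{d+1}$.

**Theorem 2.** *Let $s>0$ and $0<k\le ns$, and let the gains be real. For every admissible $d$, the allocation $\Gamma^d$ is optimal for $\mathcal T_d$ in $\mathcal P$, and*

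$$W(n,s,k)=\max_{d\ \mathrm{admissible}}\|M_d^{-1}\|.$$

*The value is unchanged if the edges between followers may have arbitrary weights in $[0,1]$.*

**Proof.** Write $S_i=x_1+\dots+x_i$. The rows of $M_d$ are

$$(M_dx)_i=(s+i)x_i-S_i\quad(i\le d),\qquad (M_dx)_i=(g_d+d)x_i-S_d\quad(i>d).\tag{4}$$

In particular,

$$(M_dx)_i-(M_dx)_{i+1}=(s+i)(x_i-x_{i+1})\qquad(i<d).\tag{5}$$

*Step 1: optimality on hierarchies.* The case $d=0$ is clear. Let $d\ge1$ with $ds\le k$, and let $\sigma,v,u$ be given by Lemma 1(c) for $M_d$. By symmetry, $v$ and $u$ are constant on the tail.

For $i\le d$ we have $\sigma v_i=(s+i-1)u_i-\sum_{j>i}u_j$. Subtracting consecutive equations and using (5) gives

$$\big[(s+i-1)(s+i)-\sigma^2\big](v_i-v_{i+1})=2\sigma u_{i+1}>0\qquad(i<d).$$

The first row of $M_d$ has norm $s$, so $\sigma\le s$ and the bracket is positive. Hence $v$ decreases along the head, and so does $u$ by (5).

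If $d$ is admissible, then (4) and $g_d\le s$ also give

$$\sigma(u_d-u_{d+1})=(s+d)v_d-(g_d+d)v_{d+1}>0.$$

For every $\Gamma\in\mathcal P$ it follows that

$$\sum_iu_iv_i(\Gamma_i-\Gamma_i^d)=\sum_{i\le d}(u_iv_i-u_nv_n)(\Gamma_i-s)\le0.$$

By Lemma 1(b) and (c), $\Gamma^d$ is optimal. Thus $W\ge\|M_d^{-1}\|$ for every admissible $d$.

*Step 2: an auxiliary minimum.* Define the cones

$$K_d=\{x:\ x_1\ge\dots\ge x_d\ge x_{d+1}=\dots=x_n\ge0\}.$$

Let $\mu$ be the minimum of $\|(M_dx)_+\|$ over all $d\le n-1$ with $ds\le k$ and all unit vectors $x\in K_d$. Since $M_d^{-1}\ge0$, we have $\mu>0$. We claim that $\mu=\sigma_1(M_d)$ for an admissible $d$.

Choose a minimizing pair $(d,x)$ with $d$ as small as possible. If $d=0$, then $\mu=g=\sigma_1(M_0)$. So let $d\ge1$.

Suppose that $x_d=x_{d+1}$. Then $x\in K_{d-1}$, and $M_{d-1}x$ is obtained from $M_dx$ by averaging its last $n-d+1$ entries. Since $t\mapsto(t_+)^2$ is convex, $(d-1,x)$ is also minimizing, a contradiction. Hence $x_d>x_{d+1}$. It follows that $x+tz\in K_d$ for small $t>0$, whenever $z\ge0$ is non-increasing on the head and constant on the tail. We use two such directions.

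First, put $y=(M_dx)_+$ and $z=M_d^{-1}y\ge x$. By (4) and (5), both $y$ and $z$ are non-increasing on the head and constant on the tail. Since $(M_d(x+tz))_+=(1+t)y$, minimality gives $\|x+tz\|\le1+t$. Together with $z\ge x\ge0$, this forces $z=x$. Thus $M_dx=y\ge0$.

Second, take the direction $v$, which decreases on the head by Step 1. We have $M_d(x+tv)=y+t\sigma u\ge0$ and $y^Tu=\sigma x^Tv$. Minimality now reads

$$\mu^2+\sigma^2(2t\,x^Tv+t^2)\ \ge\ \mu^2(1+2t\,x^Tv+t^2).$$

Hence $\sigma\ge\mu=\|M_dx\|\ge\sigma$. As $\sigma$ is simple, $x=v$. So $d$ is admissible, and the claim is proved.

*Step 3: arbitrary graphs.* Let the weights $A_{ij}$ lie in $[0,1]$. It remains to find $\Gamma\in\mathcal P$ with $\sigma_1(\mathcal L_\Gamma)\ge\mu$. Since $\mathcal P$ is compact and $\sigma_1$ is continuous, we may assume that $A_{ij}>0$ for all $i\ne j$. Then Lemma 1(c) applies throughout $\mathcal P$, and the positive unit right singular vector $x(\Gamma)$ depends continuously on $\Gamma$.

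Let $\Pi$ be the Euclidean projection onto $\mathcal P$. By Brouwer's theorem, the map $\Gamma\mapsto\Pi(\Gamma+x(\Gamma))$ has a fixed point $\Gamma$. With $x=x(\Gamma)$, this means that $\Gamma$ maximizes $x^T\Gamma'$ over $\Gamma'\in\mathcal P$.

Relabel the followers so that $x_1\ge\dots\ge x_n$, and let $d$ be the number of entries larger than $x_n$. From $0<(\mathcal L_\Gamma x)_n\le\Gamma_nx_n$ we get $\Gamma_n>0$. Hence $\Gamma_i=s$ for all $i\le d$, since otherwise moving gain from $n$ to $i$ would increase $x^T\Gamma$. In particular, $ds\le k$ and $x\in K_d$.

Because the weights lie in $[0,1]$,

$$(\mathcal L_\Gamma x)_i\ \ge\ \Gamma_ix_i-\sum_{j<i}(x_j-x_i).\tag{6}$$

For $i\le d$, the right side is $(M_dx)_i$. Its average over $i>d$ is $(M_dx)_n$. By convexity of $t\mapsto(t_+)^2$,

$$\sigma_1(\mathcal L_\Gamma)=\|\mathcal L_\Gamma x\|\ge\|(M_dx)_+\|\ge\mu.\qquad\square$$

Comparing with a sorted system, as in (6), is in the spirit of Talenti's rearrangement method [9]. The fixed point makes the comparison possible, by giving full gain to every follower whose response exceeds the minimum.

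### 5.2 The Value of the Worst Case

For integers $d\ge0$, define

$$\pi_j=\frac1{(s+j-1)(s+j)},\qquad q_d=\sum_{j=1}^d\pi_j^2,\qquad \Phi_d=\frac{\sqrt{1+n(s+d)^2q_d}}{g+d},$$

and put $\Phi=\sup_d\Phi_d$. For $a=s+j-1$ and $b=a+1$, we have $\pi_j^2=\frac{ab}{3ab+1}(a^{-3}-b^{-3})$. Summing gives $q_\infty-q_d\le\frac13(s+d)^{-3}$ and

$$q_d=\frac{1-\theta_d}{3}\big(s^{-3}-(s+d)^{-3}\big),\qquad 0\le\theta_d\le\frac1{3s^2+3s+1}.\tag{7}$$

**Theorem 3.** *Let $1\le s\le n/4$, $0<k\le ns$ and $\varepsilon=\sqrt{s/n}$. Then*

$$\frac{(1-\varepsilon)^2}{1+3\varepsilon}\,\Phi\ \le\ W(n,s,k)\ \le\ \big((1-\varepsilon)^{-3/2}+2\varepsilon\big)\,\Phi.$$

**Proof.** By (7), $q_\infty\ge1/(4s^3)$. Since $\Phi_d\to\sqrt{nq_\infty}$ as $d\to\infty$,

$$1/s\le2\varepsilon\sqrt{nq_\infty}\le2\varepsilon\Phi.\tag{8}$$

Consider $\mathcal T_d$ with gain $s$ on the head and a common gain $\beta$ on the tail. Let $x$ be the steady-state response to a constant disturbance $w$. The head equations can be written as $S_i/(s+i)-S_{i-1}/(s+i-1)=\pi_iw_i$. Therefore

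$$x_i=\frac{w_i}{s+i}+\sum_{j\le i}\pi_jw_j\quad(i\le d),\qquad x_i=\frac{w_i+(s+d)\sum_{j\le d}\pi_jw_j}{\beta+d}\quad(i>d).\tag{9}$$

By the Cauchy–Schwarz inequality, the largest value of $x_n$ over unit vectors $w$ that are constant on the tail is

$$\frac{\sqrt{(n-d)^{-1}+(s+d)^2q_d}}{\beta+d}.\tag{10}$$

*Upper bound.* By Theorem 2 it suffices to bound each $\|M_d^{-1}\|$. Take $\beta=g_d$ and a unit vector $w\ge0$, constant on the tail, for which $\|x\|=\|M_d^{-1}\|$.

Suppose first that $d\le\varepsilon n$. Since $g_d\le s$, (9) gives $x_i\le x_n+w_i/s$ for all $i$. Hence $\|x\|\le\sqrt n\,x_n+1/s$. Also,

$$g_d+d=g+d-\frac{d(s-g)}{n-d}\ge(1-\varepsilon)(g+d),$$

so (10) gives $\sqrt n\,x_n\le(1-\varepsilon)^{-3/2}\Phi_d$. The bound now follows from (8).

If $d>\varepsilon n=s/\varepsilon$, then (9) gives $x_i\le w_i/s+(1+\varepsilon)\sqrt{q_\infty}$ for all $i$. Thus $\|x\|\le(1+3\varepsilon)\Phi$, which is smaller than the stated bound.

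*Lower bound.* Let $d\le\varepsilon n$ and take any $\Gamma\in\mathcal P$ on $\mathcal T_d$. Raise the head gains to $s$, average the tail gains, and then raise them to $\beta=k/(n-d)$. By Lemma 1(b) and symmetry, none of these changes increases $h$. The resulting norm is at least $\sqrt{n-d}$ times (10). Hence

$$W\ge(1-\varepsilon)^{3/2}\max_{d\le\varepsilon n}\Phi_d.$$

For $d>\varepsilon n$, (8) gives

$$\Phi_d\le1/d+(1+\varepsilon)\sqrt{nq_\infty}\le(1+3\varepsilon)\sqrt{nq_\infty}.$$

For $d_0=\lfloor\varepsilon n\rfloor$, we have $q_\infty-q_{d_0}\le\varepsilon^3/(3s^3)\le\varepsilon q_\infty$. Since $g\le s$, it follows that $\Phi_{d_0}\ge\sqrt{nq_{d_0}}\ge\sqrt{(1-\varepsilon)nq_\infty}$. Thus $\Phi\le(1+3\varepsilon)(1-\varepsilon)^{-1/2}\max_{d\le\varepsilon n}\Phi_d$, which completes the proof. $\square$

**Corollary 2.** (a) *For $1\le s\le n/4$ and $0<k\le ns$,*

$$W(n,s,k)\asymp\frac nk+\frac{n}{s\sqrt{n+k}}.$$

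(b) *If $k/n\to\infty$, $k/(ns)\to0$ and $s/n\to0$, then*

$$W(n,s,k)\sim\begin{cases}\dfrac nk,&k\le2s^2,\\[3mm]\dfrac{n}{2s\sqrt{k-s^2}},&k\ge2s^2.\end{cases}$$

*Both statements also hold for $W_{\mathbb Z}$ when $s,k$ are integers and $k\ge2n$.*

**Proof.** Put $\alpha=n/s^2$. Substituting (7) into the definition of $\Phi_d$ gives

$$\Phi_d^2=\frac{1+(1-\theta_d)\alpha d}{(g+d)^2}+R_d,\qquad 0\le R_d=\frac{(1-\theta_d)\,\alpha\, d^3}{3s(s+d)(g+d)^2}\le\frac{\alpha}{3s}.$$

For integers $d\ge0$, the ratio $d/(g+d)^2$ is at most $1/(1+g)$. At $d=\lceil g\rceil$ it is at least a quarter of that. Since $1+g\le2s$, we get $\Phi^2\asymp g^{-2}+\alpha/(1+g)$, which is (a).

In the regime of (b), $\theta_d\to0$ and $R_d=o(\alpha/g)$ uniformly in $d$. The integrality of $d$ is negligible because $g\to\infty$. So $\Phi^2$ is asymptotic to the maximum of $(1+\alpha d)/(g+d)^2$ over real $d\ge0$. This maximum is at $d=\max\{0,\,g-2/\alpha\}$, which gives the formula.

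Rounding every gain up adds fewer than $n$ links and respects an integer bound $s$. Hence $W(n,s,k)\le W_{\mathbb Z}(n,s,k)\le W(n,s,k-n)$, which proves the last statement. $\square$

In the regime of (b), the worst case changes at $k=2s^2$. Below this threshold, balanced graphs are asymptotically the worst. Above it, hierarchies with about $(k-2s^2)/n$ followers in the head take over.

### 5.3 Complete Linking and Time-Varying Graphs

When every follower is linked to every leader, the allocation needs no knowledge of the graph. The graph may then also change with time.

**Theorem 4.** *Let $\Gamma=s\mathbf 1$ with $s>0$, and let the weights $A_{ij}(t)\in[0,1]$ be measurable functions of time. The $L_2$ gain of (1) is at most that of the fixed transitive tournament, and for $0\le d<n$,*

$$\sqrt{(n-d)q_d}\ \le\ h(\mathcal T_{n-1},s\mathbf 1)\ \le\ \sqrt{\frac n{3s^3}}+\frac1{s+1}.\tag{11}$$

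**Proof.** Let $\xi(0)=0$. The system is positive, so we may assume $w\ge0$ and $\xi\ge0$. Let $z(t)$ be $\xi(t)$ sorted in decreasing order, with ties broken by index. Let $\tilde w(t)$ be $w(t)$ permuted in the same way.

The function $z$ is locally absolutely continuous, and $\dot z_i=\dot\xi_j$ almost everywhere on the set where $z_i=\xi_j$. As in (6), for almost every $t$,

$$\dot z_i\le-sz_i+\sum_{j<i}(z_j-z_i)+\tilde w_i.$$

With equality, these are the dynamics of the tournament, which is a positive system. Hence $z$ is bounded entrywise by the response of the tournament to $\tilde w$. Permutations preserve norms, so the first claim follows.

On the tournament, the first formula in (9) holds for all $i\le n$. It gives $h\le1/(s+1)+\sqrt{nq_\infty}$, and $q_\infty\le1/(3s^3)$. For the lower bound, take $w=(\pi_1,\dots,\pi_d,0,\dots,0)$, for which $x_i=q_d$ for all $i>d$. $\square$

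## 6. Networks with Unit Leader Links

### 6.1 Non-Expansive Networks

We can now answer the question of the introduction in the unweighted model of [3].

**Theorem 5.** *Let all links have unit weight.*

(a) *Every directed graph on $n$ followers can be made non-expansive with at most $2n-1$ leader links, using at most $\lceil\sqrt n\,\rceil$ leaders. Some graphs need at least $2n-2$ links, whatever the number of leaders.*

(b) *If links are unlimited, $\lceil(n/3)^{1/3}\rceil+1$ leaders suffice for every graph. For all sufficiently large $n$, the transitive tournament needs at least $\lfloor(n/3)^{1/3}\rfloor$ leaders.*

(c) *If $k/n\to\infty$ and $k/n^{4/3}\to0$, the least number of leaders with which $k$ links suffice for every graph is asymptotic to $n/(2\sqrt k)$.*

**Proof.** (a) Round up the vector $\Gamma^*$ of Theorem 1 for $\gamma=1$. We have $\Gamma_i^*\le\sqrt n$ and $\sum_i\lceil\Gamma_i^*\rceil<n+\sum_i\Gamma_i^*\le2n$.

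For the lower bound, let one follower listen to $n-1$ sources. For each source $i$, column $i$ of $\mathcal L_\Gamma^{-1}$ contains the entry $1/\Gamma_i$ and another positive entry. So $h\le1$ forces $\Gamma_i\ge2$.

(b) Put $s_0=(n/3)^{1/3}$. If $s\ge s_0+1$, the right side of (11) is at most $s_0/s+1/s\le1$. For $s=\lfloor s_0\rfloor-1$, take $d=\lceil\sqrt n\,\rceil$. By (7),

$$(n-d)q_d=(s_0/s)^3\big(1-O(n^{-1/2})\big)\ge(1+3/s_0)\big(1-O(n^{-1/2})\big),$$

which exceeds $1$ for large $n$. By Lemma 1(b), using fewer leaders or links does not help.

(c) Fix $c>0$ and put $s=\lceil cn/(2\sqrt k)\rceil$. The hypotheses of Corollary 2(b) hold and $s^2/k\to0$. Hence $W_{\mathbb Z}\to1/c$, and the claim follows by monotonicity in $s$. $\square$

**Example 2.** Let $n=10^6$. For $s=70$, the right side of (11) is less than $1$. For $s=69$ and $d=1000$, the left side exceeds $1$. So exactly $70$ leaders are needed in the worst case, and they suffice even if the graph switches arbitrarily.

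### 6.2 Acyclic Networks with Few Links

Rounding up is too costly when there are fewer links than followers. On acyclic graphs we can choose the links directly.

**Theorem 6.** *Let $\mathcal G$ be acyclic with $r$ sources, and let $s\ge1$ and $k>r$ be integers. Then at most $k$ unit links to $s$ leaders can be placed so that*

$$h\le\max\Big\{\frac{3n}{k-r},\ \frac{\sqrt{2n}}{s}\Big\}.$$

**Proof.** Let $\sigma$ be the reciprocal of the right side. Process each follower after all those who listen to it. At follower $i$, put $F_i=2\sigma^2+\sum_jA_{ji}m_j$, and let $\ell_i\ge0$ be the least integer with $F_i\le(\Delta_i+2\ell_i)\sigma$. Define

$$\Gamma_i=\min\{\ell_i,s\},\qquad b_i=\begin{cases}2\ell_i,&\ell_i\le s,\\ s,&\ell_i>s,\end{cases}\qquad m_i=\frac{F_i}{\Delta_i+b_i}.$$

Then $(\mathcal L^Tm)_i+b_im_i=2\sigma^2$. Summing over $i$ gives

$$\sum_ib_im_i=2n\sigma^2\le s^2.\tag{12}$$

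If $\ell_i\le s$, then $m_i\le\sigma$, and the expression in Lemma 2 equals $2\sigma^2-m_i^2\ge\sigma^2$. If $\ell_i>s$, then $m_i\le s$ by (12), and the expression equals $2\sigma^2+m_i(s-m_i)\ge\sigma^2$. Hence $h\le1/\sigma$.

It remains to count the links. If $\ell_i>s$, then $m_i>\sigma$. If $1\le\ell_i\le s$, minimality of $\ell_i$ gives

$$m_i>\sigma\Big(1-\frac2{\Delta_i+2\ell_i}\Big),$$

and the right side is at least $\sigma/3$ unless $\Delta_i=0$ and $\ell_i=1$. So $b_im_i\ge\frac23\sigma\Gamma_i$, except possibly at sources with $\Gamma_i=1$. By (12), $\sum_i\Gamma_i\le r+3n\sigma\le k$. $\square$

For $r=1$ and $2\le k<n$, both terms are necessary up to constant factors. On a directed path the first follower must be linked, so some $\ell\ge n/k-1$ consecutive followers have no link. The corresponding block of $\mathcal L_\Gamma^{-1}$ is a lower triangle of ones, which gives $h\ge(\ell+1)/2\ge n/(2k)$. On the star $\mathcal T_1$, a unit disturbance at the center moves leaf $i$ by at least $1/(s(1+\Gamma_i))$. The average leaf gain is at most one, so $h\ge\sqrt{n-1}/(2s)$.

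## 7. Application: Vehicle Platooning

In the velocity tracking problem of [3], the velocity errors of $n$ vehicles behind one reference vehicle obey (1). Suppose that each vehicle listens to its predecessor and to an arbitrary set of other vehicles ahead of it. These additional edges may be interfering in the sense of [3].

The follower graph is acyclic with one source. By Theorem 6 with $s=1$, linking at most $\lceil3\sqrt{n/2}\,\rceil+1$ vehicles to the reference vehicle gives $h\le\sqrt{2n}$. They are selected in one pass from the rear to the front, in which each vehicle sends the single number $m_i$ to the vehicles it listens to.

A bidirectional nearest-neighbor platoon cannot match this for large $n$. With $k<n$ links, it has a run of $\ell\ge(n-k)/(k+1)$ unlinked vehicles. A half sine wave on this run shows that

$$h\ge\frac{(\ell+1)^2}{\pi^2}\ge\frac{(n+1)^2}{\pi^2(k+1)^2}.$$

This is of order $n$ when $k$ is of order $\sqrt n$. In particular, acyclicity cannot be dropped from Theorem 6.

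## 8. Summary

We determined the $\mathcal H_\infty$ performance that a given number of leaders and a given total real gain guarantee on every directed network. The worst case is attained by a hierarchy. When the number of leaders is unrestricted, the worst graphs are exactly the balanced ones. For unit links, we obtained nearly exact worst-case counts of the links and of the leaders needed for non-expansiveness. We have not determined the order of $W_{\mathbb Z}$ throughout the range $n\le k<2n$, or the best constants in Theorem 6.
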